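# Sharp Minimax Regret for Logarithmic Loss over High-Dimensional Quantum States via a Fidelity Potential

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax regret of online learning of quantum states with the logarithmic loss, up to universal constants, for every dimension $d$, horizon $T$ and comparator rank $r$. It is of order $T\ln(ed/T)$ for $T\le d$, of order $\sqrt{dT}$ for $d\le T\le dr^2$, and of order $dr\ln(eT/(dr^2))$ afterwards. We also identify the leading constant inside each regime. In the middle one, the regret is $(2+o(1))\sqrt{dT}$. All the upper bounds come from one tool, the *fidelity potential*. It yields an explicit predictor with regret at most $2\alpha\sqrt{dT}$ over any given ball of radius $\alpha$ in the purified distance.

## 1 Introduction

Online learning of quantum states with the logarithmic loss is the matrix analogue of universal portfolio selection (Cover, 1991). Let $\mathcal D$ be the set of *states*, i.e., positive semidefinite matrices on $\mathbb C^d$ with unit trace, where $d\ge2$. In round $t$, the learner announces a positive definite state $\rho_t$ as a measurable function of the past. Nature then reveals a nonzero matrix $A_t\succeq0$, and the learner pays $-\ln\operatorname{tr}(A_t\rho_t)$. The regret against a state $\sigma$ and the minimax regret of a model $\mathcal C\subset\mathcal D$ are

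$$
\mathrm{REG}_T(\sigma)=\sum_{t=1}^T\ln\frac{\operatorname{tr}(A_t\sigma)}{\operatorname{tr}(A_t\rho_t)},
\qquad
\mathrm{REG}^\star_T(\mathcal C)=\inf_{\text{predictors}}\ \sup_{A_1,\dots,A_T}\ \sup_{\sigma\in\mathcal C}\mathrm{REG}_T(\sigma).
$$

Rescaling $A_t$ does not change the regret, so $A_t$ can be read as the observed outcome of an arbitrary measurement. We study the model $\mathcal D_r$ of states with rank at most $r$. The standard problem is the case $\mathcal D_d=\mathcal D$.

Two kinds of upper bounds are known for $\mathcal D$. One is $O(\sqrt{dT\ln d})$ (Lin et al., 2020), and the other is $O(d^2\ln(d+T))$ (Tseng et al., 2025). Lower bounds beyond the diagonal case are recent (Li and Tseng, 2026; Senge, 2026). In particular, Senge (2026) shows

$$
\mathrm{REG}^\star_T(\mathcal D)\ge\frac{d^2-1}{2}\ln T-c_d
\tag{1}
$$

with an explicit $c_d$. This identifies the order $d^2\ln T$ once $T$ is polynomially larger than $d^3$.

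A system of $q$ qubits has $d^3=8^q$, however, so such horizons are rarely reached. This leads to two questions. **(Q1)** *What is the minimax regret when the dimension grows with the horizon?* To our knowledge, even its order has been open for $d\le T\le d^{3+o(1)}$. **(Q2)** *Can a simple predictor attain it in high dimensions?*

We answer them as follows.

- We give a predictor with regret at most $2T\ln(1+\sqrt{d/T})$ against every state. Each round needs one eigendecomposition and the solution of one scalar equation. The predictor is rate-optimal for all $T\le d^3$. It attains the optimal leading constant when $T\ll d$ and when $d\ll T\ll d^3$.
- We localize this predictor to balls and thereby determine $\mathrm{REG}^\star_T(\mathcal D_r)$ for all $(d,r,T)$ up to universal constants. For $r=d$ and every $T\ge d^3$, the result reads $\frac{d^2-1}{2}\ln(T/d^3)+O(d^2)$.

Section 2 reduces the problem to balls, and Section 3 bounds the regret over a ball. Section 4 contains the main theorem. Section 5 relates it to earlier work, and Section 6 concludes. The lower bounds are proved in the appendices.

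Throughout, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ are the operator, Frobenius and trace norms. The letters $c,C,C_0,C_1$ denote positive universal constants, and $\asymp$ means equality up to such constants.

## 2 Localized Minimax Regret

We measure closeness of states by the fidelity (Uhlmann, 1976). For $K\succeq0$, not necessarily of unit trace, and $\sigma\in\mathcal D$, let

$$
F(K,\sigma)=\|K^{1/2}\sigma^{1/2}\|_1
=\max\{\operatorname{Re}\operatorname{tr}(K^{1/2}N):\ N\in\mathbb C^{d\times d},\ NN^*=\sigma\}.
\tag{2}
$$

The two expressions agree because the feasible $N$ are exactly the matrices $\sigma^{1/2}W$ with $W$ unitary. Applying the polar decomposition to $M$ gives

$$
F(MM^*,NN^*)\ge\operatorname{Re}\operatorname{tr}(M^*N).
\tag{3}
$$

This also holds for $d\times r$ matrices, which can be padded with zero columns. The ball of radius $\alpha\in(0,1]$ around a state $\tau$ in the purified distance is

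$$
\mathcal B(\tau,\alpha)=\{\sigma\in\mathcal D:\ 1-F(\tau,\sigma)^2\le\alpha^2\}.
$$

The likelihood $\operatorname{tr}(A\rho)$ is linear in $\rho$. Hence predictors for separate balls can be merged by Bayes' rule, as in the classical covering argument (Cesa-Bianchi and Lugosi, 2001).

**Lemma 1 (Aggregation).** *Given $J$ predictors and positive weights $\pi_j$ summing to one, there is a predictor whose total loss exceeds that of the $j$-th by at most $\ln(1/\pi_j)$, for every $j$. In particular, if $\mathcal C\subset\bigcup_{j=1}^J\mathcal C_j$, then*

$$
\mathrm{REG}^\star_T(\mathcal C)\le\ln J+\max_j\mathrm{REG}^\star_T(\mathcal C_j).
$$

*Proof.* Let $\rho_{t,j}$ be the given predictions. Predict their average with weights proportional to $\pi_j\prod_{s<t}\operatorname{tr}(A_s\rho_{s,j})$. The product of the likelihoods telescopes:

$$
\prod_t\operatorname{tr}(A_t\rho_t)=\sum_j\pi_j\prod_t\operatorname{tr}(A_t\rho_{t,j}).
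$$

Keeping one term proves the first claim. Uniform weights give the second. ∎

We also use that $\mathrm{REG}^\star_T(\mathcal C)$ is nondecreasing in $T$. This holds because a round with $A_t=I$ contributes no regret.

## 3 Fidelity Potential

It remains to handle a single ball. The difficulty is that the gradient $A/\operatorname{tr}(A\rho)$ is unbounded and the center of the ball may be singular. In this section we construct a predictor whose regret bound is the same for every center.

### 3.1 The Barrier Predictor

Fix the horizon $T$ and a matrix $K\succeq0$, and put $K_t=K+(T-t)I$. The *barrier predictor* with parameter $K$ starts from $S_0=0$ and acts as follows in round $t=1,\dots,T$.

1. Find $v_t>\lambda_{\max}(S_{t-1})$ such that $R_t=(v_tI-S_{t-1})^{-1}$ satisfies $\operatorname{tr}(K_{t-1}R_t^2)=1$.
2. Set $U_t=R_tK_tR_t+R_t$ and predict $\rho_t=U_t/\operatorname{tr}U_t$.
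3. After observing $A_t$, set $B_t=A_t/\operatorname{tr}(A_tU_t)$ and $S_t=S_{t-1}+B_t$.

Since $K_{t-1}\succeq I$, the trace in step 1 decreases continuously and strictly from $\infty$ to $0$ as $v_t$ grows. Thus $v_t$ exists and is unique, and $U_t\succ0$. The form of $U_t$ comes from the upper barrier of Batson et al. (2012); see Section 5.3.

We analyze the predictor with the *fidelity potential*

$$
\Phi_t=\max_{\sigma\in\mathcal D}\{\operatorname{tr}(S_t\sigma)+2F(K_t,\sigma)\}
=\max_{\|N\|_F=1}\{\operatorname{tr}(N^*S_tN)+2\operatorname{Re}\operatorname{tr}(K_t^{1/2}N)\},
\tag{4}
$$

where $N$ ranges over $\mathbb C^{d\times d}$ and the second equality follows from (2).

**Lemma 2 (One-step bound).** *For every nonzero $A_t\succeq0$,*

$$
\Phi_t-\Phi_{t-1}+\operatorname{tr}U_t\le2 .
$$

*Proof.* Write $v=v_t$, $R=R_t$ and $B=B_t$, so that $S_{t-1}=vI-R^{-1}$. By step 1, the matrix $RK_{t-1}^{1/2}$ has unit Frobenius norm. Substituting it into (4) gives

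$$
\Phi_{t-1}\ge v+\operatorname{tr}(K_{t-1}R).
\tag{5}
$$

Next let $M=K_t^{1/2}$, take any $N$ with $\|N\|_F=1$, and define $Y$ by $N=RM+R^{1/2}Y$. Expanding $\|Y\|_F^2=\|R^{-1/2}N-R^{1/2}M\|_F^2$, we obtain

$$
\operatorname{tr}(N^*S_{t-1}N)+2\operatorname{Re}\operatorname{tr}(MN)=v+\operatorname{tr}(K_tR)-\|Y\|_F^2 .
\tag{6}
$$

The triangle and Cauchy–Schwarz inequalities give

$$
\begin{aligned}
\operatorname{tr}(N^*BN)
&\le\left(\|B^{1/2}RM\|_F+\|B^{1/2}R^{1/2}\|_F\,\|Y\|_F\right)^2\\
&\le\left(\operatorname{tr}(BRK_tR)+\operatorname{tr}(BR)\right)\left(1+\|Y\|_F^2\right)\\
&=1+\|Y\|_F^2,
\end{aligned}
\tag{7}
$$

because $\operatorname{tr}(BU_t)=1$. When we add (6) and (7), the terms in $Y$ cancel. Hence $\Phi_t\le v+\operatorname{tr}(K_tR)+1$.

Since $K_{t-1}=K_t+I$, comparison with (5) yields $\Phi_t-\Phi_{t-1}\le1-\operatorname{tr}R$. Finally,

$$
\operatorname{tr}U_t=\operatorname{tr}(K_tR^2)+\operatorname{tr}R\le1+\operatorname{tr}R .
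$$

The sum of the last two inequalities is the claim. ∎

### 3.2 Regret over Balls

Summing Lemma 2 gives a bound that improves when the comparator has high fidelity with $K$. It is a luckiness bound in the sense of Grünwald (2007).

**Theorem 3 (Luckiness regret).** *For every sequence and every $\sigma\in\mathcal D$, the barrier predictor with parameter $K$ satisfies*

$$
\mathrm{REG}_T(\sigma)\le2T\ln\left(1+\frac{\sqrt{\operatorname{tr}K+dT}-F(K,\sigma)}{T}\right).
$$

*Proof.* By (4),

$$
\Phi_0=2\sqrt{\operatorname{tr}K+dT},\qquad
\Phi_T\ge\sum_{t=1}^T\operatorname{tr}(B_t\sigma)+2F(K,\sigma).
$$

Lemma 2 therefore gives

$$
\sum_{t=1}^T\left(\operatorname{tr}U_t+\operatorname{tr}(B_t\sigma)\right)\le2T+2\sqrt{\operatorname{tr}K+dT}-2F(K,\sigma).
$$

By steps 2 and 3, the likelihood ratio of round $t$ factors as

$$
\frac{\operatorname{tr}(A_t\sigma)}{\operatorname{tr}(A_t\rho_t)}=\operatorname{tr}U_t\cdot\operatorname{tr}(B_t\sigma).
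$$

The inequality of arithmetic and geometric means, applied to these $2T$ nonnegative factors, proves the theorem. ∎

**Corollary 4 (Regret over a ball).** *For every $\tau\in\mathcal D$ and $\alpha\in(0,1]$,*

$$
\mathrm{REG}^\star_T(\mathcal B(\tau,\alpha))\le2T\ln\left(1+\alpha\sqrt{d/T}\right)\le2\alpha\sqrt{dT}.
$$

*In particular, the choice $K=0$ gives regret at most $2T\ln(1+\sqrt{d/T})$ against every state.*

*Proof.* Take $K=dT(\alpha^{-2}-1)\tau$, so that $\sqrt{\operatorname{tr}K+dT}=\sqrt{dT}/\alpha$. For $\sigma\in\mathcal B(\tau,\alpha)$,

$$
F(K,\sigma)=\frac{\sqrt{dT(1-\alpha^2)}}{\alpha}F(\tau,\sigma)\ge\frac{\sqrt{dT}\,(1-\alpha^2)}{\alpha}.
$$

The difference of the two quantities is at most $\alpha\sqrt{dT}$, and Theorem 3 applies. For $\alpha=1$ we have $K=0$ and $\mathcal B(\tau,1)=\mathcal D$. ∎

**Summary.** A model covered by $J$ balls of radius $\alpha$ has minimax regret at most $\ln J+2\alpha\sqrt{dT}$. No lower bound on eigenvalues or likelihoods is needed.

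## 4 Minimax Regret for High-Dimensional States

We now apply this bound to $\mathcal D_r$. Its number of real parameters is

$$
D=2dr-r^2-1,\qquad\text{which satisfies}\quad dr/2\le D\le2dr-2 .
$$

### 4.1 Covering the Low-Rank States

**Lemma 5 (Covering number).** *For $\alpha\in(0,1]$, the model $\mathcal D_r$ is covered by at most $2(D+1)(3/\alpha)^D$ balls of radius $\alpha$.*

*Proof.* Every $\sigma\in\mathcal D_r$ equals $NN^*$ for some $N\in\mathbb C^{d\times r}$ with $\|N\|_F=1$. By the QR decomposition, we can multiply $N$ on the right by a unitary so that $N_{ij}=0$ for $j>i$ and the diagonal is real. Matrices of this shape form a real vector space of dimension $2dr-r^2=D+1$.

Take a maximal $\alpha$-separated subset of the unit sphere of this space. The open Euclidean balls of radius $\alpha/2$ around its points are disjoint and lie in the shell with radii $1\pm\alpha/2$. The number of points is therefore at most

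$$
\frac{(1+\alpha/2)^{D+1}-(1-\alpha/2)^{D+1}}{(\alpha/2)^{D+1}}
\le2(D+1)(1+2/\alpha)^D\le2(D+1)(3/\alpha)^D .
$$

By maximality, every $N$ on the sphere is within distance $\alpha$ of one of these points, say $M$. Then (3) gives $F(MM^*,NN^*)\ge1-\alpha^2/2$, and so $NN^*\in\mathcal B(MM^*,\alpha)$. ∎

### 4.2 The Three Regimes

**Theorem 6 (Minimax regret in all regimes).** *For all $d\ge2$, $1\le r\le d$ and $T\ge1$,*

$$
\mathrm{REG}^\star_T(\mathcal D_r)\asymp
\begin{cases}
T\ln(ed/T), & T\le d,\\[2pt]
\sqrt{dT}, & d\le T\le dr^2,\\[2pt]
dr\ln\left(eT/(dr^2)\right), & T\ge dr^2 .
\end{cases}
\tag{8}
$$

*Moreover, the leading terms are as follows.*

*(i) For all $T$,*

$$
0\le\mathrm{REG}^\star_T(\mathcal D_r)-T\ln(d/T)\le2T\sqrt{T/d}.
$$

*(ii) For all $T$, we have $\mathrm{REG}^\star_T(\mathcal D_r)\le2\sqrt{dT}$. Along every sequence of triples $(d,r,T)$ with $T/d\to\infty$ and $T/(dr^2)\to0$,*

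$$
\mathrm{REG}^\star_T(\mathcal D_r)=(2+o(1))\sqrt{dT}.
$$

*(iii) For all $T\ge dr^2$,*

$$
-Cdr\le\mathrm{REG}^\star_T(\mathcal D_r)-\frac D2\ln\frac{T}{dr^2}\le6dr .
$$

*Proof.* Write $\mathcal R(T)=\mathrm{REG}^\star_T(\mathcal D_r)$. Corollary 4 gives

$$
\mathcal R(T)\le2T\ln\left(1+\sqrt{d/T}\right)=T\ln(d/T)+2T\ln\left(1+\sqrt{T/d}\right).
$$

This proves the upper bounds in (i) and (ii). For (iii), take $\alpha=r\sqrt{d/T}\le1$. Lemma 1, Corollary 4 and Lemma 5 yield

$$
\mathcal R(T)\le\frac D2\ln\frac{T}{dr^2}+D\ln3+\ln(2D+2)+2dr,
$$

and the last three terms sum to at most $6dr$. The lower bounds in (i), (ii) and (iii) are Lemmas 8, 10 and 12 in the appendices.

The upper bounds in (8) follow directly from (i)–(iii). For the lower bounds in (8), we use monotonicity in $T$ to fill the transitions between the regimes.

For $T\le d/2$, part (i) suffices. For $T\ge\lfloor d/2\rfloor$, part (i) and monotonicity give

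$$
\mathcal R(T)\ge\lfloor d/2\rfloor\ln2\ge d/5 .
\tag{9}
$$

This settles the first regime.

By (ii), there is a universal integer $C_1$ such that $\mathcal R(T)\ge\sqrt{dT}$ whenever $C_1d\le T\le dr^2/C_1$. Indeed, counterexamples for $C_1=1,2,\dots$ would form a sequence violating (ii). Now let $d\le T\le dr^2$. If $T\ge C_1^2d$, then

$$
\mathcal R(T)\ge\mathcal R(\lfloor T/C_1\rfloor)\ge\sqrt{dT/(2C_1)} .
$$

Otherwise (9) gives $\mathcal R(T)\ge\sqrt{dT}/(5C_1)$. This settles the second regime.

For $T\ge dr^2$, we now have $\mathcal R(T)\ge\mathcal R(dr^2)\ge cdr$. Part (iii) also gives $\mathcal R(T)\ge\frac{dr}{4}\ln\frac{T}{dr^2}-Cdr$. A suitable fixed convex combination of these two bounds settles the third regime. ∎

The learner does not need to know the rank. In Lemma 1, give weight $1/2$ to the predictor with $K=0$. For each $r$ with $dr^2\le T$, give weight $1/(2r(r+1))$ to the predictor built for (iii), and add any remaining weight to the first predictor. The mixture satisfies the upper bounds for all $r$ at once, at an extra cost of at most $\ln2$ in (i) and (ii) and $\ln(2r(r+1))$ in (iii).

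## 5 Implications and Discussions

### 5.1 Gap between Portfolios and Quantum States

When all $A_t$ are diagonal, the game is portfolio selection. Its minimax regret equals that of multinomial prediction (Ordentlich and Cover, 1998), which is of order $d\ln(eT/d)$ for $T\ge d$. By Theorem 6, pure states ($r=1$) have the same order. For general states, the ratio of the quantum regret to the classical one diverges as soon as $d\to\infty$ and $T/d\to\infty$. The regret then keeps growing like $\sqrt T$ well past $T=d^2$, the number of parameters, and turns logarithmic only at $T\asymp d^3$.

### 5.2 Comparison to Existing Regret Bounds

Lin et al. (2020) obtained their $O(\sqrt{dT\ln d})$ bound by extending Soft-Bayes (Orseau et al., 2017) to matrices. Zimmert et al. (2022) obtained $O(d^3\ln^2T)$, and Tseng et al. (2025) improved this to $O(d^2\ln(d+T))$. The best of these guarantees exceeds the minimax regret by a factor of order $\sqrt{\ln d}$ throughout $d\le T\le d^3$. At $T\asymp d^3\ln d$ the factor is of order $\ln d/\ln\ln d$. Theorem 6 removes these factors.

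For $r=d$, the lower bound in (iii) has the same form as (1). Senge (2026) evaluates (1) as at least $\frac{d^2-1}{2}\ln(T/(2.47d^3))$ for $2\le d\le10^5$. Our upper bound shows that this expression is the minimax regret up to $O(d^2)$ for all $T\ge d^3$. We prove every lower bound that we use, but for $r=d$ we claim no priority on lower bounds over Li and Tseng (2026) or Senge (2026).

### 5.3 Comparison to Spectral Sparsification

Batson et al. (2012) control the largest eigenvalue of a growing sum with the barrier $\operatorname{tr}(vI-S)^{-1}$. Their test for an admissible update combines the resolvent and its square, as $U_t$ does. A matrix-weighted barrier appears in Spielman and Srivastava (2012). Allen-Zhu et al. (2015) interpret the barrier method as regret minimization with the regularizer $-2\operatorname{tr}\sigma^{1/2}=-2F(I,\sigma)$. The diagonal version of this regularizer removes a logarithmic factor in bandit problems (Audibert and Bubeck, 2009).

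Our analysis adds the weight $K+(T-t)I$. The fixed part $K$ localizes the bound. The part that shrinks by $I$ in each round releases exactly $\operatorname{tr}R_t$, which pays for normalizing $U_t$ to a state. This is why Corollary 4 is linear in the radius even around singular centers.

### 5.4 Comparison to Tomography with Single-Copy Measurements

The threshold $dr^2$ also occurs in statistical estimation, and Corollary 4 explains why. Consider a protocol that measures $T$ copies of $\sigma$ one at a time. Each measurement is a finite family of nonzero positive semidefinite matrices summing to $I$, chosen in view of earlier outcomes. The outcome $A$ occurs with probability $\operatorname{tr}(A\sigma)$.

**Corollary 7 (Adaptive tomography).** *Let $0<\varepsilon\le1/8$. Suppose that, for every $\sigma\in\mathcal D_r$, the protocol outputs $\hat\sigma$ with $\|\hat\sigma-\sigma\|_1\le\varepsilon$ with probability at least $p$. Then $p\le\exp(8\varepsilon\sqrt{dT}-cdr)$.*

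*Proof.* Let $s=\min(r,\lfloor d/2\rfloor)$, $m=d-s$ and $\alpha=4\varepsilon$. For an isometry $V\in\mathbb C^{m\times s}$, put

$$
\sigma_V=N_VN_V^*,\qquad N_V=\frac1{\sqrt s}\begin{pmatrix}\sqrt{1-\alpha^2}\,I_s\\ \alpha V\end{pmatrix}.
$$

By (3), all $\sigma_V$ lie in $\mathcal B((I_s\oplus0)/s,\alpha)$.

A function on the unitary group $U(m)$ that is $L$-Lipschitz in the Frobenius norm exceeds its Haar mean by $x$ with probability at most $e^{-cmx^2/L^2}$ (Meckes and Meckes, 2013). We apply this with $L=\sqrt s$ and note that $ms\ge dr/6$. For fixed $V$ and a uniformly random isometry $V'$, the event $\operatorname{Re}\operatorname{tr}(V^*V')\ge s/2$ then has probability at most $e^{-cdr}$, after adjusting $c$. Hence a maximal family with pairwise $\operatorname{Re}\operatorname{tr}(V^*V')<s/2$ has $J\ge e^{cdr}$ members. For two members, testing against the norm-one matrix $\left(\begin{smallmatrix}0&V^*\\V&0\end{smallmatrix}\right)$ gives

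$$
\|\sigma_V-\sigma_{V'}\|_1\ge\alpha\sqrt{1-\alpha^2}>2\varepsilon .
$$

The $J$ success events are therefore disjoint.

Run the predictor of Corollary 4 on the outcomes. Conditionally on any internal randomness of the protocol, $Q=\prod_t\operatorname{tr}(A_t\rho_t)$ is a probability distribution on outcome sequences. The law of the outcomes under each $\sigma_V$ is pointwise at most $e^{2\alpha\sqrt{dT}}Q$. Summing over the disjoint success events gives $Jp\le e^{2\alpha\sqrt{dT}}$. ∎

A constant success probability thus requires $T=\Omega(dr^2/\varepsilon^2)$ once $dr$ is large. Haah et al. (2017) proved lower bounds of this type for nonadaptive measurements, and Chen et al. (2023) proved the adaptive bound for $r=d$. We include the corollary as an illustration of the local bound, without a claim of priority.

## 6 Conclusion

We have determined the minimax regret of learning quantum states with the logarithmic loss for all dimensions, ranks and horizons, up to universal constants. There are three regimes, separated at $T\asymp d$ and $T\asymp dr^2$, and we found the leading constant inside each. All the upper bounds follow from the one-step inequality for the fidelity potential.

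**Limitation and future work.** Our predictors use the horizon $T$. The predictor for $T\gg dr^2$ aggregates exponentially many barrier predictors, and we do not know whether its bound can be attained in polynomial time. We also have not identified the exact constants at the transitions $T\asymp d$ and $T\asymp dr^2$.

## Appendix A: Lower Bound for Short Horizons

**Lemma 8.** *For all $T$, we have $\mathrm{REG}^\star_T(\mathcal D_1)\ge T\ln(d/T)$.*

*Proof.* In each round, nature plays $A_t=e_ie_i^*$ for an index $i$ with $(\rho_t)_{ii}\le1/d$. Let $n_i$ be the number of rounds in which $i$ is played, and let $x=\sum_i\sqrt{n_i/T}\,e_i$. The pure state $xx^*$ has likelihood at least $1/T$ in every round. ∎

## Appendix B: Lower Bound for Moderate Horizons

In the remaining two appendices, $g_1,\dots,g_T$ are independent standard complex Gaussian vectors in $\mathbb C^d$, normalized so that $\mathbb E\,g_tg_t^*=I$. We write $L_\sigma=\prod_tg_t^*\sigma g_t$. The next lemma is the argument of Shtarkov (1987).

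**Lemma 9.** *We have $\mathrm{REG}^\star_T(\mathcal D_r)\ge\ln\mathbb E\max_{\sigma\in\mathcal D_r}L_\sigma$.*

*Proof.* Suppose a predictor has worst-case regret at most $b$, and feed it $A_t=g_tg_t^*$. Then $\max_\sigma L_\sigma\le e^b\prod_tg_t^*\rho_tg_t$. Given the past, each factor $g_t^*\rho_tg_t$ has mean $\operatorname{tr}\rho_t=1$. The product therefore has mean one. ∎

Let $\Gamma=(g_1,\dots,g_T)\in\mathbb C^{d\times T}$. We use the following semicircle law (Bai and Yin, 1988; see Bai, 1999, for complex entries). If $d\to\infty$ and $T/d\to\infty$, then the empirical spectral distribution of $(\Gamma\Gamma^*-TI)/\sqrt{dT}$ converges weakly in probability to the semicircle distribution on $[-2,2]$.

**Lemma 10.** *If $T/d\to\infty$ and $T/(dr^2)\to0$, then $\mathrm{REG}^\star_T(\mathcal D_r)\ge(2-o(1))\sqrt{dT}$.*

*Proof.* Put $s=\sqrt{T/d}$ and $k=\lceil\sqrt{sr}\,\rceil$. The assumptions say that $s\to\infty$ and $s/r\to0$. Hence $d\to\infty$, eventually $k\le r\le d<T$, and

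$$
k/d\to0,\qquad T/k=(s/k)\sqrt{dT}=o(\sqrt{dT}).
\tag{10}
$$

The eigenvalues $\lambda_1>\dots>\lambda_d>0$ of $\Gamma\Gamma^*$ are almost surely distinct. Let $P$ and $\Pi$ be the projections onto the top $k$ eigenvectors of $\Gamma\Gamma^*$ and $\Gamma^*\Gamma$, respectively. The singular value decomposition gives $\Gamma^*P\Gamma\succeq\lambda_k\Pi$. So the comparator $\sigma=P/k\in\mathcal D_r$ satisfies

$$
g_t^*\sigma g_t\ge\lambda_k\Pi_{tt}/k\qquad\text{for all }t.
$$

The law of $\Gamma$ is invariant under right multiplication by unitaries. Conditionally on the eigenvalues, $\Pi$ is therefore a uniformly random projection of rank $k$ in $\mathbb C^T$. Thus $\Pi_{tt}$ has the $\mathrm{Beta}(k,T-k)$ distribution, and

$$
\mathbb E[\ln\Pi_{tt}\mid\lambda_1,\dots,\lambda_d]=-\sum_{j=k}^{T-1}\frac1j\ge\ln\frac kT-\frac1k .
$$

By the conditional Jensen inequality,

$$
\mathbb E\max_{\sigma\in\mathcal D_r}L_\sigma\ge e^{-T/k}\,\mathbb E\left[(\lambda_k/T)^T\right].
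\tag{11}
$$

Fix $\eta\in(0,1)$. The semicircle distribution gives positive mass to $(2-\eta,2]$, and $k/d\to0$. Hence $\lambda_k\ge T+(2-\eta)\sqrt{dT}$ with probability tending to one. Lemma 9, (10) and (11) now yield

$$
\mathrm{REG}^\star_T(\mathcal D_r)\ge T\ln\left(1+(2-\eta)\sqrt{d/T}\right)-\frac Tk-o(1)=(2-\eta-o(1))\sqrt{dT}.
$$

Since $\eta$ is arbitrary, the lemma follows. ∎

## Appendix C: Lower Bound for Long Horizons

We construct many states that Gaussian measurements can tell apart. The first step is a packing with the exact exponent $D$.

**Lemma 11.** *For every $\delta>0$, the model $\mathcal D_r$ contains at least $\delta^{-D}$ states whose pairwise distances in operator norm are at least $\delta/(10r)$.*

*Proof.* Consider pairs $(H,Z)$, where $H$ is a traceless Hermitian $r\times r$ matrix and $Z\in\mathbb C^{(d-r)\times r}$. They form a real vector space of dimension $D$, which we equip with the norm $\max(2\|H\|,\|Z\|)$. To a pair in the unit ball we assign

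$$
X=\begin{pmatrix}I\\Z\end{pmatrix}(I+H)\begin{pmatrix}I&Z^*\end{pmatrix},\qquad\sigma=\frac{X}{\operatorname{tr}X}\in\mathcal D_r .
$$

Here $\operatorname{tr}X=\operatorname{tr}((I+H)(I+Z^*Z))\in[r,2r]$. With $a=\operatorname{tr}\sigma_{11}$, the blocks of $\sigma$ satisfy

$$
a\ge\tfrac12,\qquad r\sigma_{11}=a(I+H),\qquad\sigma_{11}\succeq\tfrac1{4r}I,\qquad\sigma_{21}=Z\sigma_{11}.
$$

Take a second pair $(H',Z')$ in the unit ball and put $\zeta=\|\sigma-\sigma'\|$. Then $|a-a'|\le r\zeta$, and

$$
\begin{aligned}
a(H-H')&=r(\sigma_{11}-\sigma_{11}')+(a'-a)(I+H'),\\
(Z-Z')\sigma_{11}&=\sigma_{21}-\sigma_{21}'+Z'(\sigma_{11}'-\sigma_{11}).
\end{aligned}
$$

It follows that $\|H-H'\|\le5r\zeta$ and $\|Z-Z'\|\le8r\zeta$. So the two pairs are at distance at most $10r\zeta$.

Finally, take a maximal $\delta$-separated subset of the unit ball. The balls of radius $\delta$ around its points cover the unit ball, so it has at least $\delta^{-D}$ points by comparison of volumes. The corresponding states have the required separation. ∎

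The second step uses a linear estimator, in the manner of Guţă et al. (2020).

**Lemma 12.** *For $T\ge d$, we have $\mathrm{REG}^\star_T(\mathcal D_r)\ge\frac D2\ln\frac T{dr^2}-Cdr$.*

*Proof.* Let $\mathbb P_\sigma$ be the law with density $L_\sigma$ relative to the Gaussian law of $(g_1,\dots,g_T)$. Under $\mathbb P_\sigma$ the vectors are i.i.d., and Wick's formula gives $\mathbb E_\sigma\,g_tg_t^*=I+\sigma$. Hence

$$
\hat\sigma=\frac1T\sum_{t=1}^Tg_tg_t^*-I
$$

is an unbiased estimator of $\sigma$. For a unit vector $w$, the Cauchy–Schwarz inequality gives

$$
\mathbb E_\sigma\,e^{|w^*g_1|^2/4}\le\left(\mathbb E(g_1^*\sigma g_1)^2\right)^{1/2}\left(\mathbb E\,e^{|w^*g_1|^2/2}\right)^{1/2}=\sqrt{2(1+\operatorname{tr}\sigma^2)}\le2 .
$$

Bernstein's inequality for sub-exponential variables (Vershynin, 2018, Section 2.8) therefore yields

$$
\mathbb P_\sigma\left(|w^*(\hat\sigma-\sigma)w|>x\right)\le2e^{-cT\min(x^2,x)}\qquad(x>0).
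$$

The unit sphere of $\mathbb C^d$ has a $1/4$-net with at most $9^{2d}$ points. The norm of a Hermitian matrix is at most twice the largest absolute value of its quadratic form on this net. Since $T\ge d$, a union bound provides a universal $C_0$ such that

$$
\mathbb P_\sigma(\|\hat\sigma-\sigma\|\le\eta)\ge\tfrac12\quad\text{for all }\sigma\in\mathcal D,\qquad\text{where }\eta=C_0\sqrt{d/T}.
$$

Apply Lemma 11 with $\delta=30r\eta$ to obtain states $\sigma_1,\dots,\sigma_J$ at pairwise distance at least $3\eta$. The events $E_j=\{\|\hat\sigma-\sigma_j\|\le\eta\}$ are disjoint. Consequently,

$$
\mathbb E\max_{\sigma\in\mathcal D_r}L_\sigma\ge\sum_{j=1}^J\mathbb E\left[L_{\sigma_j}\mathbf 1_{E_j}\right]=\sum_{j=1}^J\mathbb P_{\sigma_j}(E_j)\ge\frac12\left(30C_0r\sqrt{d/T}\right)^{-D}.
$$

Lemma 9 and $D\le2dr$ complete the proof. ∎
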